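\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{A Critical Horizon for Polynomial Chaos Trajectory Optimization of a Mechanical System with Gamma-Distributed Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial Chaos models lose accuracy over time, and it is commonly expected that a higher order delays the loss. We show that there can be a finite horizon which no increase of the order overcomes. The example is a propeller-driven cart with Gamma-distributed rotor damping of unit scale, a quadratic cost and exact Galerkin projection. As the order grows, the optimal values converge to the true one if the horizon is below $T_c=1/(2\sqrt2-1)$. Above $T_c$ they do not, unless the zero control is optimal. On any horizon, weak limits of the optimal controls vanish outside the last $\tau_*\approx0.780$ time units. This explicit constant is sharp for long horizons.

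If the same model is discretized by the Variational Integrator of Boutselis et al.\ with a fixed step, the optimal controls tend to zero on every horizon. For an undamped, unbalanced rotor with a Gaussian initial angle, the optimal value of the continuous-time Hermite model tends to infinity on every horizon.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V,\ V_r$}]
\item[$\xi,\ \rho$] Random input and its density
\item[$r,\ n$] Order of the expansion, and $n=r+1$
\item[$\mathcal P_r$] Polynomials in $\xi$ of degree at most $r$
\item[$\Pi$] Orthogonal projection of $L^2_\rho$ onto $\mathcal P_r$
\item[$\ell_n$] Laguerre polynomial, scaled so that $\ell_n(0)=1$
\item[$J,\ J_r$] True cost and cost of the order-$r$ model
\item[$V,\ V_r$] Their minima, as functions of the horizon
\item[$\|\cdot\|_\rho$] Norm of $L^2_\rho$
\item[$\|\cdot\|_T$] Norm of $L^2(0,T)$
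\end{IEEEdescription}

\section{Introduction}
A planner for a system with uncertain parameters has to predict the statistics of the state under each candidate control. Generalized Polynomial Chaos (gPC) \cite{xiu} does so by projecting the dynamics onto polynomials of the random inputs. Boutselis, Pan, De La Torre and Theodorou \cite{source} built a trajectory optimizer on this projection, for Gaussian, uniform, Gamma and Beta inputs. They showed that the projection of a forced Lagrangian system is again such a system, derived a Variational Integrator for it, and analyzed Differential Dynamic Programming (DDP) on the resulting model.

That analysis keeps the order of the expansion fixed. The link to the stochastic problem is \cite[Remark III.1]{source}, which asserts that the Galerkin states converge in mean square as the order grows. In \cite[Sec.~VI]{source}, a higher order is said to postpone the loss of accuracy over time. We ask how long it can be postponed.

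Several earlier results bear on this question. Ernst et al.\ \cite{ernst} gave conditions for the expansion of a \emph{given} random variable to converge in mean square. Cui and Braatz \cite{cui} obtained convergence rates in linear-quadratic control with a uniform parameter. Pasini and Sahai \cite{pasini} proved that, for an oscillator with uncertain frequency, each \emph{fixed} order fails at long times. Branicki and Majda \cite{branicki} exhibited severe limitations for systems with intermittent instabilities or uncertain damping. Mugler and Starkloff \cite{mugler} showed that Galerkin solutions of elliptic equations can diverge when the coefficient is not bounded away from zero and infinity. Closest to our mechanism is Pollard's theorem \cite{pollard} that Hermite and Laguerre series need not converge in $L^p_\rho$ for $p\ne2$. Field and Grigoriu \cite{field} observed the corresponding failure of higher moments in chaos expansions.

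These results do not determine what an optimizer does. The optimal control changes with the order, so it might cancel the truncation error at negligible expense. A lower bound on the optimal cost must exclude this for all controls at once.

The contribution of this work is such a bound, with sharp constants, for a simple system whose true states are bounded in the random input. The cost involves only a terminal mean, a terminal variance and the control energy, as in the experiments of \cite{source}. With Gamma damping, the gPC problem is consistent below the horizon $T_c\approx0.547$. Above it, the optimizer avoids a spurious variance by switching the control off at early times. Order-dependent corrections of vanishing size extend the usable time from $T_c$ up to $\tau_*\approx0.780$, and no further (Theorem~\ref{thmain}). We also show that the Variational Integrator makes the failure complete, that among Gauss rules with at least $r+1$ nodes only the smallest avoids it, and that a Gaussian input can reduce the critical horizon to zero. We know of no earlier sharp horizon for the convergence of a gPC optimal control problem. The tools are classical: the two-constants theorem \cite{ransford}, Wiener's spectral factorization \cite{wiener}, Bode's relation between gain and delay \cite{bode}, and cutoffs made of repeated convolutions \cite[Sec.~1.3]{hormander}.

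Section~\ref{secprel} sets up the problem, and Section~\ref{secrep} expresses the truncation error through a scalar filter. Section~\ref{secopt} contains the results for Gamma damping, and Section~\ref{secgauss} the Gaussian example. Sections~\ref{secdisc} and \ref{secconc} discuss the scope and conclude. Two proofs are given in the appendices.

\section{Problem formulation and preliminaries}\label{secprel}

\subsection{Problem statement}
A cart at position $z$ carries a rotor with angle $\theta$ and speed $\omega=\dot\theta$. A torque $u$ drives the rotor against viscous damping $\xi$, and the thrust is $\omega^2$. The Lagrangian and the non-conservative forces are
\[
L=\tfrac12\dot\theta^2+\tfrac12\dot z^2,\qquad F=(u-\xi\dot\theta,\ \dot\theta^2).
\]
All initial states are zero, and
\begin{equation}\label{true}
\dot\omega=-\xi\omega+u,\qquad \ddot z=\omega^2 .
\end{equation}
The damping has density $\rho(\xi)=\xi^\alpha e^{-\xi}/\Gamma(\alpha+1)$ on $(0,\infty)$, with $\alpha>-1$ fixed. The gPC model of order $r$ has states in $\mathcal P_r$, zero initial states, and dynamics
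\begin{equation}\label{gpc}
\dot\omega_r=-\Pi(\xi\omega_r)+u,\qquad \ddot z_r=\Pi(\omega_r^2).
\end{equation}
Since the masses are constant, \eqref{gpc} is both the Galerkin projection of \eqref{true} and the Lagrangian system of \cite[Lemma III.1]{source}.

Fix $R>0$. For a deterministic control $u\in L^2(0,T)$, put $Z=z(T)$, $Z_r=z_r(T)$ and
\begin{equation}\label{cost}
\begin{split}
J(u)&=\E[(Z-1)^2]+R\|u\|_T^2,\\
J_r(u)&=\E[(Z_r-1)^2]+R\|u\|_T^2 .
\end{split}
\end{equation}
Let $V(T)$ and $V_r(T)$ be the infima. The zero control costs $1$, so $V(T)<1$ means that doing nothing is not optimal. This holds for any $T$ once $R$ is small, as a small constant control shows. We call a control \emph{immediate} if there is no $b>0$ such that it vanishes a.e.\ on $(0,b)$.

\begin{lemma}\label{lemtrue}
i) On a bounded set of controls, the functions $Z$ are uniformly bounded and uniformly Lipschitz on $[0,\infty)$. Weak convergence of controls implies convergence of $Z$ in $L^2_\rho$. Both $J$ and $J_r$ have minimizers.

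ii) The least value of $J$ among controls supported in $[T-\tau,T]$ is $V(\tau)$. The function $V$ is positive, nonincreasing and left-continuous, and $V(T)\to0$ as $T\to\infty$.

iii) Every nonzero minimizer of $J$ is immediate.
\end{lemma}
\begin{proof}
See Appendix~\ref{apptrue}.
\end{proof}

\subsection{Laguerre polynomials}
Let $0<\xi_1<\dots<\xi_n$ be the zeros of $L_n^{(\alpha)}$, and set
\[
\ell_n(\xi)=\prod_{j=1}^n\Big(1-\frac{\xi}{\xi_j}\Big)=\sum_{j=0}^n\binom nj\frac{(-\xi)^j}{(\alpha+1)_j}.
\]
We need three standard facts \cite{szego}. First, the series gives
\begin{equation}\label{L1}
|\ell_n(s)|\le\ell_n(-|s|)\le e^{C_\alpha\sqrt{n|s|}},\qquad s\in\mathbb C .
\end{equation}

Second, $\sum_jL_j^{(\alpha)}(\xi)\zeta^j=(1-\zeta)^{-\alpha-1}e^{-\xi\zeta/(1-\zeta)}$, and $L_j^{(\alpha)}(0)=\|L_j^{(\alpha)}\|_\rho^2=\binom{j+\alpha}{j}$. For each fixed $\lambda>1$, Cauchy's estimate on $|\zeta|=1/\lambda$ therefore gives
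\begin{equation}\label{L2}
|f(\xi)|\le e^{o(n)}\lambda^ne^{\xi/(1+\lambda)},\qquad \xi\ge0,
\end{equation}
for $f=\ell_n$ and for all $f\in\mathcal P_r$ with $\|f\|_\rho\le1$.

Third, locally uniformly for $\sigma\in\mathbb C\setminus[-4,0]$,
\begin{equation}\label{L3}
\begin{split}
g_n(\sigma)&:=\frac1n\log|\ell_n(-n\sigma)|\longrightarrow g(\sigma),\\
g(\sigma)&=\re\frac1{1+t}+\log\Big|1+\frac1t\Big|,
\end{split}
\end{equation}
where $t=t(\sigma)=\frac12(\sqrt{1+4/\sigma}-1)$ with the principal root. For $\sigma<-4$ this follows from the Plancherel--Rotach formula \cite[Thm.~8.22.8]{szego}. It extends to the slit plane by Vitali's theorem, because $\xi_n\le4n+O(1)$. We note that $g(-9/2)=\frac32+\log2$ and that $g\ge2$ on $(-\infty,-4)$. For $\sigma>0$,
\begin{equation}\label{legendre}
g(\sigma)=\min_{t>0}\,[\sigma t+I(t)],\qquad I(t)=\log(1+1/t).
\end{equation}
The minimum is attained at $t$ if and only if $\sigma=\sigma_t:=1/(t+t^2)$.

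\subsection{Constants and conventions}
For $k>0$ define
\begin{equation}\label{tau}
\tau(k)=\frac1\pi\int_{\mathbb R}\frac{(g(i\eta)-k)_+}{\eta^2}\,\rd\eta .
\end{equation}
By \eqref{L1}, $\tau$ is finite and continuous. Our constants are
\[
\kappa=\tfrac12\log8,\qquad T_c=\frac1{2\sqrt2-1},\qquad \tau_*=\tau(\kappa),
\]
so that $I(T_c)=\kappa$. To evaluate \eqref{tau}, put $2/\eta=\sinh x\cosh x$. Then $g(i\eta)=\sech x+\log\coth(x/2)$, and its derivative in $\eta$ is $\frac12\sinh x$. Integration by parts gives
\[
\tau(k)=\frac{2\sinh x-\arctan\sinh x}{\pi},\quad \sech x+\log\coth\frac x2=k .
\]
Numerically, $T_c\approx0.547$ and $\tau_*\approx0.780$.

Controls are extended by zero outside $(0,T)$. A stable proper transfer function $H$ acts causally on $L^2(\mathbb R)$, whose norm we write $\|\cdot\|$. By Plancherel's theorem,
\begin{equation}\label{planch}
\|e^{-at}Hf\|\le\sup_{y\in\mathbb R}|H(a+iy)|\,\|e^{-at}f\|,\qquad a\ge0 .
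\end{equation}
Constants $C$ do not depend on $r$.

\section{Polynomial Chaos representation of the cart}\label{secrep}
We first show that the whole truncation error of the rotor is generated by one scalar signal. We then compare this signal with the predicted terminal position.

\subsection{The truncation residual}
\begin{lemma}\label{lemres}
Let $K_n(s)=1/\ell_n(-s)$ and $w=K_nu$. Then
\begin{equation}\label{error}
\omega_r=\omega-\ell_n(\xi)w_\xi,\qquad w_\xi(t)=\int_0^te^{-\xi(t-s)}w(s)\,\rd s,
\end{equation}
and, uniformly in $u$,
\begin{equation}\label{apriori}
\|w\|_T\le e^{-nI(T)+o(n)}\|u\|_T .
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $\xi\omega_r-\Pi(\xi\omega_r)$ has degree at most $n$ and is orthogonal to $\mathcal P_r$. It therefore equals $-w(t)\ell_n(\xi)$ for some scalar $w(t)$, and
\[
\dot\omega_r+\xi\omega_r=u-w\ell_n(\xi).
\]
This gives \eqref{error}. The Laplace transform $(s+\xi)\hat\omega_r=\hat u-\hat w\ell_n(\xi)$ is an identity between polynomials in $\xi$. Setting $\xi=-s$ shows that $w=K_nu$.

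For $\sigma\ge0$, the product formula gives $|K_n(n\sigma+iy)|\le e^{-ng_n(\sigma)}$. Hence, for $f$ supported in $[0,\infty)$,
\begin{equation}\label{weighted}
\|e^{-n\sigma t}K_nf\|\le e^{-ng_n(\sigma)}\|f\| .
\end{equation}
Taking $\sigma=\sigma_T$ and using \eqref{legendre} proves \eqref{apriori}.
\end{proof}

\subsection{The residual and the terminal position}
\begin{lemma}\label{lemvar}
Fix $0<T'<T$ and a polynomial $p$, and let $U(t)=\int_0^tu$. As $r\to\infty$, uniformly in $u$,
\begin{align}
\|Z_r-\Pi Z\|_\rho&\le e^{o(n)}\big(\|u\|_T\|w\|_T+8^n\|w\|_T^2\big),\label{upper}\\
|\E[p(Z_r-Z)]|&\le e^{o(n)}\big(\|u\|_T\|w\|_T+\|w\|_T^2\big),\label{weak}\\
8^n\|K_nU\|_{T'}^2&\le e^{o(n)}\big(\|Z_r\|_\rho+\|u\|_T^2\big).\label{lower}
\end{align}
\end{lemma}
\begin{proof}
For $\psi\in\mathcal P_r$ we have
\begin{equation}\label{test}
\E[\psi Z_r]=\int_0^T(T-t)\,\E[\psi\omega_r^2]\,\rd t .
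\end{equation}
Also $|\omega|\le\sqrt T\|u\|_T$ and $|w_\xi|\le\sqrt T\|w\|_T$. So \eqref{error} bounds $|\E[\psi(Z_r-Z)]|$ by
\[
C\|u\|_T\|w\|_T\,\E|\psi\ell_n|+C\|w\|_T^2\,\E|\psi\ell_n^2| .
\]
Suppose $\|\psi\|_\rho\le1$. Letting $\lambda\downarrow1$ in \eqref{L2} gives $\E|\psi\ell_n|\le e^{o(n)}$. Letting $\lambda\downarrow2$ gives $\E|\psi\ell_n^2|\le8^ne^{o(n)}$. This proves \eqref{upper}. For the fixed polynomial $\psi=p$ we may let $\lambda\downarrow1$ in both terms, which proves \eqref{weak}.

For \eqref{lower} we need a \emph{nonnegative} test polynomial that attains the factor $8^n$. Take
\begin{equation}\label{psi}
\psi(\xi)=\ell_m(\xi/2)^2,\qquad m=\lfloor r/2\rfloor .
\end{equation}
By \eqref{L2}, $\E\psi^2\le e^{o(n)}\lambda^{4m}\E e^{2\xi/(1+\lambda)}$ for every $\lambda>1$. Thus $\|\psi\|_\rho\le e^{o(n)}$. On $B=[9n/2,\,9n/2+1]$, formula \eqref{L3} shows that both $|\ell_n|$ and $\psi$ equal $2^ne^{3n/2+o(n)}$, while $\rho=e^{-9n/2+o(n)}$. Therefore
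\begin{equation}\label{eight}
\E[\psi\ell_n^2\mathbf 1_B]=8^ne^{o(n)} .
\end{equation}
Multiply $\ell_n^2w_\xi^2\le2\omega_r^2+2\omega^2$ by $(T-t)\psi$, integrate, and use \eqref{test}. This yields
\[
8^n\min_{\xi\in B}\|w_\xi\|_{T'}^2\le e^{o(n)}\big(\|Z_r\|_\rho+\|u\|_T^2\big).
\]
Finally, $K_nU=\int_0^tw=w_\xi+\xi\int_0^tw_\xi$, so that $\|K_nU\|_{T'}\le(1+\xi T)\|w_\xi\|_{T'}$.
\end{proof}

\section{Optimal control of the Polynomial Chaos model}\label{secopt}
By Lemma~\ref{lemvar}, a bounded cost acts as a hidden constraint: the filtered control must be of size about $e^{-n\kappa}$. We now study the limits of controls that obey such a constraint, and then deduce the main theorem.

\subsection{Controls with a small residual}
For $k>0$ let $\varepsilon=e^{-nk}$. Let $M_{n,k}$ be the stable spectral factor defined by
\begin{equation}\label{factor}
|M_{n,k}(iy)|^2=\frac1{1+\varepsilon^2|\ell_n(iy)|^2},\qquad M_{n,k}(0)>0,
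\end{equation}
where $1/M_{n,k}$ is a real polynomial of degree $n$ with all zeros in $\re s<0$. Both $M_{n,k}/K_n$ and its reciprocal are stable and proper. On $\re s\ge0$ we have $|M_{n,k}|\le1$ and $|M_{n,k}/K_n|\le1/\varepsilon$. The next lemma shows that this filter tends to a pure delay.

\begin{lemma}\label{lemdelay}
For fixed $s>0$ and $\sigma>0$, as $n\to\infty$,
\begin{align}
M_{n,k}(s)&\to e^{-s\tau(k)},\label{delay}\\
\frac1n\log\sup_y|M_{n,k}(n\sigma+iy)|&\to-\frac\sigma\pi\int_{\mathbb R}\frac{(g(i\eta)-k)_+}{\eta^2+\sigma^2}\rd\eta .\label{delay2}
\end{align}
\end{lemma}
\begin{proof}
Put $h_n(\eta)=\frac1{2n}\log(1+e^{2n(g_n(i\eta)-k)})$. Poisson's formula reads
\[
-\log M_{n,k}(s)=\frac1\pi\int_{\mathbb R}\frac{s\,h_n(\eta)}{\eta^2+s^2/n^2}\,\rd\eta,\qquad s>0 .
\]
By \eqref{L1} there is $\eta_0>0$ such that $g_n(i\eta)\le k/2$ for $|\eta|\le\eta_0$ and all $n$. This range contributes at most $e^{-nk}$. Elsewhere, $0\le h_n\le1+C_\alpha\sqrt{|\eta|}$ and $h_n\to(g(i\eta)-k)_+$. Dominated convergence gives \eqref{delay}, and gives \eqref{delay2} with $y=0$ in place of the supremum. The function $h_n$ is even and increases with $|\eta|$. Its Poisson integral along a vertical line is therefore smallest at $y=0$, and the supremum is attained there.
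\end{proof}

\begin{lemma}\label{lemlock}
Suppose that, along a sequence $n\to\infty$, $f_n\rightharpoonup f$ in $L^2(0,T)$ and $\|K_nf_n\|_T\le e^{-nk+o(n)}$, where $k>0$.

i) If $I(T)<k$, then $f=0$ on $(0,b)$ for some $b=b(T,k)>0$.

ii) If $T>\tau(k)$, then $f=0$ on $(0,T-\tau(k))$.
\end{lemma}
\begin{proof}
i) Define $t_1<T$ by $I(t_1)=k$, and fix a nondegenerate compact interval $\Sigma\subset(\sigma_T,\sigma_{t_1})$. For $\sigma\in\Sigma$, the Laplace transform of $f_n$ satisfies
\[
\hat f_n(n\sigma)=e^{ng_n(\sigma)}\int_0^\infty e^{-n\sigma t}(K_nf_n)(t)\,\rd t .
\]
Split the integral at $t_1$ and $T$, and apply the Cauchy--Schwarz inequality to each part. On $(0,t_1)$ use \eqref{weighted} with $\sigma_{t_1}$, and on $(t_1,T)$ use the hypothesis. Both parts are at most $e^{-n[\sigma t_1+I(t_1)]+o(n)}$. On $(T,\infty)$ use \eqref{weighted} with $\sigma_T$, which gives $e^{-n[\sigma T+I(T)]+o(n)}$. By \eqref{legendre}, both brackets exceed $g(\sigma)$ by a positive amount, uniformly on $\Sigma$. Hence, for some $\delta=\delta(T,k)>0$ and all large $n$,
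\[
|\hat f_n(n\sigma)|\le e^{-\delta n},\qquad\sigma\in\Sigma .
\]
Moreover, $|\hat f_n|\le C$ on $\re s\ge0$, where we take $C\ge1$. Let $\varpi$ be the harmonic measure of $\Sigma$ in the right half-plane slit along $\Sigma$. The two-constants theorem \cite[Sec.~4.3]{ransford} gives
\[
|\hat f_n(s)|\le Ce^{-\delta n\varpi(s/n)} .
\]
The function $\varpi$ is positive and vanishes on the imaginary axis. By reflection and Hopf's lemma, $n\varpi(s/n)\to c\re s$ with $c>0$. Thus $|\hat f(s)|\le Ce^{-\delta c\re s}$ on the half-plane. By the Paley--Wiener theorem, $f=0$ on $(0,\delta c)$.

ii) Let $0<k'<k$. Since $M_{n,k'}/K_n$ is causal,
\[
\|M_{n,k'}f_n\|_T\le e^{nk'}\|K_nf_n\|_T\to0 .
\]
The functions $M_{n,k'}f_n$ are bounded in $L^2(0,\infty)$. By \eqref{delay}, their Laplace transforms tend to $e^{-s\tau(k')}\hat f(s)$ for every $s>0$. They therefore converge weakly to $f(\cdot-\tau(k'))$, which must vanish on $(0,T)$. Now let $k'\uparrow k$.
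\end{proof}

The constant in part ii) cannot be lowered on long horizons. To show this we move the terminal time to $0$.

\begin{lemma}\label{lemrec}
Let $0<\tau<\tau(k)$. There is $S>0$ with the following property. Every $f\in L^2$ supported in $[-\tau,0]$ is the $L^2$ limit of functions $f_n$ supported in $[-\tau-S,0]$ such that, for large $n$,
\[
\|K_nf_n\|_{L^2(-\infty,0)}\le e^{-nk}\|f\| .
\]
\end{lemma}
\begin{proof}
Write $M=M_{n,k}$ and $K=K_n$, and let $d=\mathbf 1_{t<0}\,Mf$. By \eqref{planch},
\[
\|d\|\le e^{n\sigma\tau}\sup_y|M(n\sigma+iy)|\,\|f\| .
\]
For small $\sigma$, the limit in \eqref{delay2} is less than $-\sigma\tau$. Hence $\|d\|\le e^{-\delta n}\|f\|$ for some $\delta>0$ and all large $n$.

Let $Y=KM^*d$, where $M^*$ is the adjoint of $M$. By causality, $Kf=(K/M)d$ on $t<0$. On the imaginary axis,
\[
\Big|\frac KM-K\overline M\Big|=\frac{\varepsilon^2}{\sqrt{|K|^2+\varepsilon^2}}\le\varepsilon .
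\]
It follows that
\begin{equation}\label{cancel}
\|Kf-Y\|_{L^2(-\infty,0)}\le\varepsilon\|d\| .
\end{equation}

It remains to cut off $Y$ in the distant past. Let $\chi$ be the indicator of $[-\tau-S/2,S/2]$, convolved with $n+2$ centered uniform densities of width $S/(n+2)$. Then $0\le\chi\le1$, $\chi=1$ on $[-\tau,0]$, and $\chi=0$ before $-\tau-S$. With $y_0=2(n+2)/S$, its Fourier transform obeys
\[
|\mathcal F\chi(y)|\le(\tau+S)\min(1,y_0/|y|)^{n+2}.
\]
The function $\chi Y$ lies in $H^n(\mathbb R)$, so we may define
\[
f_n=f-\mathbf 1_{t<0}\,\ell_n(-\partial_t)(\chi Y).
\]
On $t<0$ we have $Kf_n=Kf-\chi Y=\chi(Kf-Y)$, because $Kf$ vanishes before $-\tau$. So \eqref{cancel} gives the stated bound.

To see that $f_n\to f$, note that the product formula gives $|\ell_n(iy)|\le|\ell_n(iy')|\,\ell_n(-|y-y'|)$. Also $\|\ell_n(-\partial_t)Y\|=\|M^*d\|\le\|d\|$. By Young's inequality,
\[
\|f_n-f\|\le\|d\|\int_{\mathbb R}|\mathcal F\chi(y)|\,\ell_n(-|y|)\,\rd y .
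\]
For $y>0$, $\ell_n(-y)$ increases and $\ell_n(-y)/y^n$ decreases. The integral is therefore at most $4(\tau+S)y_0\ell_n(-y_0)$. By \eqref{L1}, this is at most $\exp(nC_\alpha\sqrt{2/S}+o(n))$. Choose $S$ so that $C_\alpha\sqrt{2/S}<\delta$.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}\label{thmain}
Consider \eqref{true}--\eqref{cost} with any $\alpha>-1$ and $R>0$.

i) If $T<T_c$, then $J_r\to J$ uniformly on bounded sets of controls, and $V_r(T)\to V(T)$.

ii) If $T>T_c$, then for every fixed immediate control
\[
\lim_{r\to\infty}\big(\operatorname{var}Z_r\big)^{1/(2r)}=\frac{8T^2}{(1+T)^2}>1 .
\]

iii) If $T>T_c$, there is $b=b(T)>0$ such that every weak limit point of every sequence with $\sup_rJ_r(u_r)<\infty$ vanishes on $(0,\max\{b,T-\tau_*\})$. If also $V(T)<1$, then
\[
\liminf_{r\to\infty}V_r(T)>V(T).
\]

iv) Although $V(T)\to0$ as $T\to\infty$,
\[
\lim_{T\to\infty}\liminf_{r\to\infty}V_r(T)=\lim_{T\to\infty}\limsup_{r\to\infty}V_r(T)=V(\tau_*)>0 .
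\]
\end{theorem}
\begin{proof}
We begin with two observations on a bounded sequence $u_r$.

(A) If $\|K_nu_r\|_T\le e^{-nk+o(n)}$ with $k>\kappa$, then $J_r(u_r)-J(u_r)\to0$. Indeed, \eqref{upper} gives $\|Z_r-\Pi Z\|_\rho\to0$. The functions $Z$ lie in a compact subset of $L^2_\rho$ by Lemma~\ref{lemtrue}, so $\|\Pi Z-Z\|_\rho\to0$ as well.

(B) If $u_r\rightharpoonup u$ and $J_r(u_r)$ is bounded, then $J(u)\le\liminf J_r(u_r)$. Indeed, $Z_r$ is bounded in $L^2_\rho$. By \eqref{apriori}, \eqref{weak} and Lemma~\ref{lemtrue}, it converges weakly to the true terminal position under $u$. Norms are weakly lower semicontinuous.

i) Here $I(T)>\kappa$, so (A) applies to every bounded sequence by \eqref{apriori}. All minimizers satisfy $R\|u\|_T^2\le1$, so the values converge.

ii) The mean of $Z_r$ is bounded by \eqref{weak}, so it suffices to consider $\|Z_r\|_\rho$. By \eqref{apriori} and \eqref{upper}, its exponential growth rate is at most $2(\kappa-I(T))$. Suppose that $\|Z_r\|_\rho\le e^{2an}$ along a subsequence, with $0<a<\kappa-I(T)$. Choose $T'<T$ with $I(T')<\kappa-a$. Then \eqref{lower} gives $\|K_nU\|_{T'}\le e^{-n(\kappa-a)+o(n)}$. By Lemma~\ref{lemlock}, $U$ vanishes on an initial interval, which is impossible for an immediate control.

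iii) Let $u_r\rightharpoonup u$ along a subsequence. The primitives $U_r$ converge to $U$ in $L^2(0,T)$. For each $T'\in(T_c,T)$, \eqref{lower} gives $\|K_nU_r\|_{T'}\le e^{-n\kappa+o(n)}$. Apply Lemma~\ref{lemlock}\,i) with $T'=(T+T_c)/2$, and Lemma~\ref{lemlock}\,ii) with $T'\uparrow T$. Then $U$, and hence $u$, vanishes on the stated interval.

Now take minimizers $u_r$ along a subsequence that realizes $\liminf V_r(T)$, with weak limit $u$. By (B), $J(u)\le\liminf V_r(T)$. If $V(T)<1$, all true minimizers are immediate by Lemma~\ref{lemtrue}. So $J(u)>V(T)$.

iv) For $T>\tau_*$, the last limit $u$ is supported in $[T-\tau_*,T]$. Hence $\liminf V_r(T)\ge V(\tau_*)$. Conversely, let $\tau<\tau_*$ and choose $k>\kappa$ with $\tau<\tau(k)$. Apply Lemma~\ref{lemrec} to a minimizer for the horizon $\tau$. If $T\ge\tau+S$, the functions $f_n(\cdot-T)$ are controls on $(0,T)$. By (A), their costs $J_r$ tend to $V(\tau)$. Thus $\limsup V_r(T)\le V(\tau)$ for all large $T$. Let $\tau\uparrow\tau_*$ and use left-continuity.
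\end{proof}

\begin{remark}
Part ii) is a counterexample to the mean-square convergence asserted in \cite[Remark III.1]{source}. Part iii) needs only bounded cost. It therefore covers local minimizers and unfinished DDP iterates of bounded cost, and no better optimizer can avoid it.
\end{remark}

\subsection{The Variational Integrator}
Let $h=T/N$. The integrator of \cite{source} uses the discrete forces $F_d^-=hF$ and $F_d^+=0$, with $F$ evaluated at the difference quotient. For our system its discrete Euler--Lagrange equations are
\begin{equation}\label{vi}
\begin{split}
\omega_r^{j+1}&=\omega_r^j+h\big(u^j-\Pi(\xi\omega_r^{j+1})\big),\\
v_r^{j+1}&=v_r^j+h\Pi\big((\omega_r^{j+1})^2\big),\qquad z_r^{j+1}=z_r^j+hv_r^{j+1},
\end{split}
\end{equation}
where $\omega_r^j$ and $v_r^j$ are the discrete momenta. The cost is $\E[(z_r^N-1)^2]+Rh|u|^2$, with $|\cdot|$ the Euclidean norm.

\begin{theorem}\label{thvi}
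Fix any $T>0$. Let $N=N_r$ satisfy $N_r/r\to0$, which includes a fixed step. Then, uniformly in the control sequence,
\[
\|z_r^N\|_\rho\ge8^{\,r-o(r)}\,h|u|^2 .
\]
Consequently the optimal controls tend to zero exponentially fast, and the optimal value tends to $1$.
\end{theorem}
\begin{proof}
Let $D$ be the $N\times N$ backward difference matrix, so $\|D\|\le2/h$. Collect $\omega_r^1,\dots,\omega_r^N$ in a vector $\omega_r(\xi)$. As in Lemma~\ref{lemres}, there is $w\in\mathbb R^N$ with
\[
(D+\xi)\omega_r(\xi)=u-\ell_n(\xi)w .
\]
Replace each power $\xi^j$ in this identity by $(-D)^j$, acting from the left. The left side becomes zero, so $u=\ell_n(-D)w$. Since $1/h=o(n)$, \eqref{L1} gives $|u|\le\ell_n(-2/h)|w|\le e^{o(n)}|w|$.

On the interval $B$ of \eqref{eight}, $|\ell_n|$ is exponentially large. The identity thus gives $|\omega_r(\xi)|\ge e^{-o(n)}|\ell_n(\xi)||u|$ there. We have $z_r^N=h^2\sum_{j=1}^N(N-j+1)\Pi((\omega_r^j)^2)$. Testing with \eqref{psi} yields
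\[
\|\psi\|_\rho\|z_r^N\|_\rho\ge h^2\,\E[\psi|\omega_r|^2]\ge8^ne^{-o(n)}|u|^2 .
\]
This proves the bound. Optimal controls have $\|z_r^N\|_\rho\le2$, so they are exponentially small. By \eqref{vi}, $\|\omega_r^{j+1}\|_\rho\le\|\omega_r^j\|_\rho+h|u^j|$. Hence $\E z_r^N\to0$, and the optimal value tends to $1$.
\end{proof}

\begin{remark}
With explicit Euler steps, $\omega^j$ is a polynomial in $\xi$ of degree less than $j$. That model has no truncation error once $r\ge2N$. At high order, the comparison between the two integrators is thus the opposite of the one observed at low order in \cite{source}.
\end{remark}

\subsection{The effect of Gaussian quadrature}
We return to continuous time. As in \cite[Sec.~IV-D]{source}, the integrals defining $\Pi$ may be computed by the Gauss rule $\E_l$ with $l$ nodes. Part i) below is the familiar collocation case. Part ii) shows that one extra node brings the failure back.

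\begin{prop}\label{propquad}
i) If $l=r+1$, then $V_r(T)\to V(T)$ for every $T$.

ii) Let $l=l_r\ge r+2$ and $T>1/(e-1)\approx0.582$. Then no weak limit point of a sequence with bounded cost is immediate. In particular, if $V(T)<1$, no such limit is optimal.
\end{prop}
\begin{proof}
The rule is exact up to degree $2r+1$, so Lemma~\ref{lemres} is unchanged.

i) The nodes are the zeros of $\ell_n$, where $\omega_r=\omega$. Hence $Z_r$ interpolates $Z$, and $\E[(Z_r-1)^2]=\E_l[(Z-1)^2]$. The Gauss rules converge weakly to $\rho$, which is determined by its moments. By Lemma~\ref{lemtrue}\,i), $J_r\to J$ uniformly on bounded sets.

ii) Let $\mu_n$ be the law of $\xi/n$ under $\E_l$ weighted by $\ell_n^2/\|\ell_n\|_\rho^2$. Its $q$th moment is $n^{-q}(A_l^q)_{nn}$. Here $A_l$ is the Jacobi matrix indexed by $0,\dots,l-1$, with diagonal entries $2j+\alpha+1$ and off-diagonal entries $\sqrt{j(j+\alpha)}$. These entries are nonnegative and $l\ge n+1$. So the moment lies between $n^{-q}(A_{n+1}^q)_{nn}$ and $4^q+o(1)$. The former tends to the $q$th moment of the semicircle law on $[0,4]$. Every limit of $\mu_n$ is therefore carried by $[0,4]$ and has $4$ in its support.

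Fix $\delta\in(0,1)$. It follows that $\mu_n([4-\delta,4+\delta])$ stays bounded away from zero for large $n$. Repeat the proof of \eqref{lower} with $\E_l$ on the right of \eqref{test}, with $m=\lfloor(1-\delta)n/2\rfloor$, and with $B=[(4-\delta)n,(4+\delta)n]$. On $B$, the ratio $\xi/(2m)$ stays in a compact subset of $(4,\infty)$. So \eqref{L3} gives $\psi\ge e^{2(1-\delta)n-o(n)}$ there. Thus \eqref{lower} holds with $e^{2(1-\delta)n}$ in place of $8^n$. Since $I(T)<1$, we can choose $\delta$ and $T'<T$ with $I(T')<1-\delta$. Lemmas~\ref{lemlock}\,i) and \ref{lemtrue}\,iii) finish the proof.
\end{proof}

\section{Example with a Gaussian input}\label{secgauss}
We now remove the damping and let the rotor be unbalanced, by adding $\cos\theta$ to the Lagrangian. The uncertainty is in the initial angle:
\begin{equation}\label{pend}
\ddot\theta=-\sin\theta+u,\qquad\ddot z=\dot\theta^2,\qquad\theta(0)=\beta\xi .
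\end{equation}
Here $\xi\sim\mathcal N(0,1)$, $\beta>0$, and the other initial states are zero. The Hermite model of order $r\ge1$, with exact integrals and the same initial states, is $\ddot\theta_r=-\Pi\sin\theta_r+u$, $\ddot z_r=\Pi(\dot\theta_r^2)$. We keep the cost \eqref{cost}. Under the zero control $|\dot\theta|\le2$, so $V(T)$ is finite.

\begin{theorem}\label{thgauss}
There is an absolute constant $\delta>0$ such that the following holds for all $\beta,T,R>0$ and all sufficiently large $r$. Put $c=\delta\beta/4$. Every control with $\|u\|_T\le e^{c\sqrt r}$ gives $\|Z_r\|_\rho\ge e^{\delta r}$. Consequently
\[
V_r(T)\ge Re^{2c\sqrt r}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appgauss}.
\end{proof}

Thus neither a short horizon nor a small standard deviation restores convergence in this example.

\section{Discussion}\label{secdisc}
The results concern the limit of high order. They do not contradict the convergence of DDP on a fixed model, or the accuracy seen at orders two and three in \cite{source}. The terms $o(n)$ depend on $\alpha$, and for a narrow Gamma law the divergence may appear only at large orders. If the damping has mean $\mu$ and variance $s^2$, rescaling time multiplies both $T_c$ and $\tau_*$ by $\mu/s^2$.

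Both examples combine an unbounded input with a force that is quadratic in a velocity and does not act back on the rotor. We make no claim about uniform or Beta inputs, or about multi-element expansions. We have not settled the case $T=T_c$, or found the exact length of the interval on which the control is switched off at a finite horizon.

\section{Conclusion}\label{secconc}
For a cart with Gamma-distributed rotor damping, raising the order of the Galerkin model gives the correct optimal value for horizons below $T_c$. Above $T_c$ it does not, unless the zero control is optimal. On long horizons, the high-order planner attains only the cost that an exact planner would attain in time $\tau_*$. Hence the framework of \cite{source} has no general consistency theorem for Gamma inputs, even with quadratic costs, and by Theorem~\ref{thgauss} it has none for Gaussian inputs. In the Gamma example, collocation at $r+1$ nodes restores consistency on every horizon.

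\appendices
\section{Properties of the true problem}\label{apptrue}
We prove Lemma~\ref{lemtrue}.

i) We have $\omega(t,\xi)=\int_0^te^{-\xi(t-s)}u(s)\,\rd s$ and $Z=\int_0^T(T-t)\omega^2\,\rd t$. Both $\omega$ and $\partial_\xi\omega$ are bounded by $C\|u\|_T$. Weak convergence of controls gives bounded pointwise convergence of $\omega$, and hence of $Z$. The same argument applies to the coefficients of $\omega_r$ and $Z_r$. Both costs are therefore coercive and weakly lower semicontinuous.

ii) The system stays at rest while $u=0$. This gives the first claim and the monotonicity. Setting a minimizer to zero on a short initial interval gives left-continuity. Positivity holds because the minimum is attained and $J>0$.

For the limit, fix $\Omega>0$ and take $u=(2\Omega/T)\cos\Omega t$. Then
\[
\omega=\frac{2\Omega}T\,\frac{\xi\cos\Omega t+\Omega\sin\Omega t-\xi e^{-\xi t}}{\xi^2+\Omega^2},\qquad|\omega|\le\frac4T .
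\]
As $T\to\infty$, $\|u\|_T\to0$ and $Z\to\Omega^2/(\xi^2+\Omega^2)$ boundedly. Thus $\limsup V(T)\le\E[\xi^4/(\xi^2+\Omega^2)^2]$. Let $\Omega\to\infty$.

iii) Suppose a minimizer $u$ vanishes on $(0,b)$, and put
\[
G(\xi)=\int_b^T(T-t)e^{-\xi t}\omega(t,\xi)\,\rd t .
\]
Variations supported in $(0,b)$ give $\E[(Z-1)Ge^{s\xi}]=0$ for $0<s<b$. By uniqueness of the Laplace transform, $(Z-1)G=0$ on $(0,\infty)$. Both factors are entire in $\xi$, and $Z\to0$ as $\xi\to\infty$. Hence $G=0$.

Insert the formula for $\omega$ and substitute $x=2t-s$. This shows that $G$ is the Laplace transform of
\[
x\mapsto\frac12\int_0^x\Big(T-\frac{x+s}2\Big)_+u(s)\,\rd s .
\]
That function is therefore zero. Differentiating it gives $(T-x)u(x)=\frac12\int_0^xu$ for a.e.\ $x<T$. By Gronwall's inequality, $u=0$.

\section{Divergence of the Hermite model}\label{appgauss}
We prove Theorem~\ref{thgauss}. The idea is that the Galerkin rotor speed must reproduce one high harmonic of the true speed, and that a moderate $\|Z_r\|_\rho$ forbids this harmonic.

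Put $\varsigma=1.01$ and fix $1/\varsigma<\lambda_1<\lambda_2<1$. Let $X_\mu$ be a Poisson variable with mean $\mu$. By Chernoff's bounds there is $\delta>0$ such that
\begin{equation}\label{chernoff}
\begin{split}
\mathbb P(X_\mu>r)&\le e^{-2\delta r}\quad\text{if }\mu\le\lambda_2^2r,\\
\mathbb P(X_\mu\le r)&\le e^{-2\delta r}\quad\text{if }\mu\ge\varsigma^2\lambda_1^2r .
\end{split}
\end{equation}
For $\gamma\in\mathbb C$, the $j$th orthonormal Hermite coefficient of $e^{\gamma\xi}$ is $e^{\gamma^2/2}\gamma^j/\sqrt{j!}$. Its squared modulus is
\begin{equation}\label{poisson}
e^{2(\re\gamma)^2}\,\mathbb P(X_{|\gamma|^2}=j).
\end{equation}
Let $c=\delta\beta/4$, $t_0=e^{-c\sqrt r}$ and $k=\lceil\lambda_1\sqrt r/\beta\rceil$. Assume $\|u\|_T\le1/t_0$. Then $\Theta(t)=\int_0^t(t-s)u(s)\,\rd s$ satisfies $|\Theta|\le\sqrt{t_0}$ on $[0,t_0]$. All estimates below hold for large $r$, uniformly in such $u$.

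\emph{Step 1: harmonics of the true speed.} Write $x=\beta\xi$ and $\theta=x+\Theta+y$. Then $\ddot y=-\sin(x+\Theta+y)$ with zero initial data. So $\omega=\dot\theta$ is $2\pi$-periodic in $x$, say $\omega=\sum_ja_j(t)e^{ijx}$.

Fix $0<t\le t_0$, and put $\zeta=t^2e^{ix}$ and $W(s)=iy(ts)$ for $0\le s\le1$. Then $W(0)=W'(0)=0$ and
\[
W''=-\tfrac12\zeta e^{i\Theta(ts)+W}+\tfrac12t^4\zeta^{-1}e^{-i\Theta(ts)-W}.
\]
Without $\Theta$ and the last term, the solution is $W_0=-2\log\cosh(s\sqrt\zeta/2)$. It is analytic for $|\zeta|<\pi^2$, and
\[
-W_0'(1)=\sqrt\zeta\tanh\frac{\sqrt\zeta}2=\sum_{q=1,3,5,\dots}\frac{4\zeta}{\zeta+\pi^2q^2}.
\]
For $j\ge1$, the coefficient of $\zeta^j$ here has modulus between $\pi^{-2j}$ and $1$.

Fix $A\in(1,\pi^2)$ with $\log(\pi^2/A)<c\beta/2$. On the annulus $t^2\le|\zeta|\le A$, the omitted terms are $O(\sqrt{t_0})$ as long as $W$ stays bounded. By Gronwall's inequality, $W$ exists there, is analytic in $\zeta$, and satisfies $|W'(1)-W_0'(1)|\le C\sqrt{t_0}$. For $j\ge1$, the Laurent coefficient of $\zeta^j$ in $W'(1)$ is $it^{1-2j}a_j(t)$. It differs from that of $W_0'(1)$ by at most $C\sqrt{t_0}A^{-j}$. By the choice of $A$,
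\begin{equation}\label{harm}
\begin{split}
|a_j(t)|&\le Ct^{2|j|-1}\quad(j\ne0),\\
|a_k(t)|&\ge\tfrac12\pi^{-2k}t^{2k-1}.
\end{split}
\end{equation}
In particular, $|a_k(t)|\ge e^{-\delta\lambda_1r/2-o(r)}$ for $t_0/2\le t\le t_0$.

\emph{Step 2: mean-square error of the rotor.} Split the Fourier series at $|j|\beta=\lambda_2\sqrt r$. By \eqref{chernoff}--\eqref{harm},
\[
\sup_{t\le t_0}\|\omega-\Pi\omega\|_\rho\le Ce^{-\delta r}+Ct_0^{2\lambda_2\sqrt r/\beta-1}.
\]
The difference $d=\theta_r-\Pi\theta$ has zero initial data and satisfies $\|\ddot d\|_\rho\le\|d\|_\rho+\|\theta-\Pi\theta\|_\rho$. Also $\theta-\Pi\theta=\int_0^t(\omega-\Pi\omega)$. With $\omega_r=\dot\theta_r$, Gronwall's inequality gives
\begin{equation}\label{rotorerr}
\sup_{t\le t_0}\|\omega_r-\omega\|_\rho\le e^{-\delta\lambda_2r/2+o(r)} .
\end{equation}

\emph{Step 3: a stronger norm is controlled by $Z_r$.} Let $\E'$ denote expectation under $\mathcal N(0,\varsigma^2)$. Its density relative to $\rho$ is $e^{a\xi^2}/\varsigma$, where $a=(1-\varsigma^{-2})/2<1/4$. Define
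\[
\psi=\sum_{0\le j\le r/2}\frac{(a\xi^2)^j}{j!}\in\mathcal P_r .
\]
Then $\psi\ge0$ and $\|\psi\|_\rho\le C$. Markov's inequality for $X_{a\xi^2}$ gives $\psi\ge\frac12e^{a\xi^2}$ when $a\xi^2\le r/4$.

For $p\in\mathcal P_r$, the three-term recurrence gives $\E'[\xi^2p^2]\le4\varsigma^2(r+1)\E'[p^2]$. So the region $a\xi^2>r/4$ carries at most the fraction $8(\varsigma^2-1)(r+1)/r<\frac12$ of $\E'[p^2]$. Therefore $\E'[p^2]\le4\E[\psi p^2]$. Identity \eqref{test} holds for this model as well. It yields a time $t\in[t_0/2,t_0]$ with
\begin{equation}\label{strong}
\E'[\omega_r(t)^2]\le C\|Z_r\|_\rho/t_0 .
\end{equation}

\emph{Step 4: extracting the harmonic.} Define
\[
\Lambda f=\frac\beta{2\pi}\int_0^{2\pi/\beta}\E'\big[f(\xi+v)e^{-ik\beta(\xi+v)}\big]\,\rd v .
\]
By periodicity, $\Lambda\omega(t)=a_k(t)$. After a shift of the Gaussian, the integrand equals
\[
e^{-v^2/(2\varsigma^2)}\,\E'\big[f(\xi)e^{\gamma\xi/\varsigma}\big],\qquad\gamma=v/\varsigma-ik\beta\varsigma .
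\]
Since $a<1/4$, the Cauchy--Schwarz inequality gives $|\Lambda f|\le C\|f\|_\rho$. If $f\in\mathcal P_r$, only the Hermite modes of $e^{\gamma\xi/\varsigma}$ up to degree $r$, in the variable $\xi/\varsigma$, contribute. As $|\gamma|^2\ge\varsigma^2\lambda_1^2r$, \eqref{chernoff} and \eqref{poisson} then give $|\Lambda f|\le Ce^{-\delta r}(\E'[f^2])^{1/2}$.

Apply the first bound to $\omega-\omega_r$ and the second to $\omega_r$, at the time found in Step 3. By Step 1, \eqref{rotorerr} and \eqref{strong},
\[
e^{-\delta\lambda_1r/2-o(r)}\le e^{-\delta\lambda_2r/2+o(r)}+e^{-\delta r+o(r)}\|Z_r\|_\rho^{1/2}.
\]
Because $\lambda_1<\lambda_2<1$, we get $\|Z_r\|_\rho\ge e^{(2-\lambda_1)\delta r-o(r)}\ge e^{\delta r}$ for large $r$. Every control therefore costs at least $\min\{(e^{\delta r}-1)^2,\,Re^{2c\sqrt r}\}$, which equals $Re^{2c\sqrt r}$ for large $r$.

\end{document}
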